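\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\def\Tr{\mathrm{Tr}\,}
\def\tr{\mathrm{tr}\,}
\def\tow{\mathrm{tow}}
\def\Inf{\mathrm{Inf}}
\def\sgn{\mathrm{sgn}\,}
\def\bE{\mathbf{E}}
\def\mC{\mathbb{C}}
\def\cD{\mathcal{D}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\cP{\mathcal{P}}
\def\cT{\mathcal{T}}
\def\cE{\mathcal{E}}
\def\cK{\mathcal{K}}
\def\fF{\mathfrak{F}}
\def\fG{\mathfrak{G}}
\def\fM{\mathfrak{M}}
\def\q{\mathsf{q}}
\def\p{\mathsf{p}}
\def\ox{\otimes}
\def\eps{\epsilon}

\title{\bf A $\log^*$ Law for the Entropy Cost of Decoherence Time in Finite-Level Quantum Memories with Irreducible Unital Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider networks of identical finite-level open quantum systems, each exposed to its own copy of a fixed Markovian noise with a positive definite invariant state. The number of systems, the Hamiltonian and the coupling to auxiliary fields are design parameters, with no restriction on locality or strength. One qubit has to be stored for a time $T\ge1$ at a mean-square fidelity level $\eps\le1/16$. The cost of storage is the time-averaged entropy production of the noise; losses inside the controller are not charged. If the noise is unital and irreducible, as is depolarizing noise, we prove that the minimal cost is of order $\log^*(T/\eps)$, the number of times the logarithm must be applied to bring $T/\eps$ down to one. Thus no bounded entropy flux sustains a qubit for arbitrarily long, and yet the optimal decoherence time is a tower of exponentials whose height is proportional to the flux. A classical bit can be stored in the same noise at a bounded cost. For every other noise in the class, including nonunital thermal relaxation at positive temperature, the cost of a qubit is bounded uniformly in $T$ and $\eps$. The lower bound rests on a dimension-free inequality which shows that, for irreducible unital noise, sufficiently slow variables nearly commute in any state of bounded entropy production.
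\end{abstract}

\section{INTRODUCTION}

A classical memory has to conserve one observable, whereas a quantum memory has to conserve several observables which do not commute. An open system performs either task only approximately, because the surrounding fields drive its variables away from their initial values \cite{P}. Vladimirov and Petersen \cite{VP} assessed a finite-level memory by the time at which the mean-square drift exceeds a relative level $\eps$. They posed the problem of maximizing this decoherence time over the energy and coupling parameters of an interconnection, and optimized its second-order expansion in $\eps$ over the energy parameters (see \cite{VPS} for time-varying control). If all the parameters are free and the interconnection is large enough, continuous error correction makes the decoherence time as long as desired \cite{SLLGA}. It remains to find what a long decoherence time costs.

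The noise brings in entropy which the controller has to remove. Horowitz and Jacobs \cite{HJ} expressed the least power needed to maintain a \emph{given} state through the entropy production of Spohn \cite{S}. In a memory, however, the state and the number of systems are themselves design variables. Costs of particular classes of error-correcting schemes are studied in \cite{BGM,CB}, and the optimal cost of classical storage with a bounded repair rate is found in \cite{T}. The converse bounds closest to our problem concern discrete time and other resources. The storage time is at most exponential in the number of qubits \cite{FMS} (see also \cite{BHT}). Under depolarizing noise, it is at most exponential in the number of fresh qubits per step, and this is attained even by a classical memory \cite{BSL}. These results would suggest a cost of order $\log T$ for a storage time $T$. The role of the type of noise, when there are no fresh ancillas, was identified in \cite{BGH}.

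In the present paper, we find the order of growth of the least mean entropy production $\cP(T,\eps)$ which is compatible with a decoherence time of at least $T$. The network consists of any number of identical units with independent Markovian noises having a positive definite invariant state. The controller is ideal, may be nonlocal and arbitrarily fast, and has no noiseless quantum register. For $T\ge1$ and $0<\eps\le1/16$, we prove that
\begin{equation}\label{main}
\begin{array}{rl}
c\log^*(T/\eps)-1\le\cP(T,\eps)\le C\log^*(T/\eps)&\text{if the noise is unital and irreducible},\\[1mm]
\cP(T,\eps)\le C&\text{otherwise},
\end{array}
\end{equation}
where $c,C>0$ depend only on the noise. The lower bound covers all codes, network sizes, initial states and time-varying controllers in this model. It is a quantum effect, since a classical bit has a bounded cost in the same noise. The upper bounds are achieved by time-invariant controllers.

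The lower bound uses influences and hypercontractivity, in the spirit of Friedgut's junta theorem \cite{F} and its quantum versions \cite{MO,RWZ}. The controllers use good quantum codes \cite{CS}, the continuous Petz recovery of \cite{KMK}, and the Gottesman--Kitaev--Preskill (GKP) encoding \cite{GKP} in a collective mode of the network. Such a mode is familiar from local asymptotic normality \cite{GK} and has been proposed as a carrier of GKP codes in \cite{OV}.

\section{OPEN QUANTUM NETWORK WITH NATIVE NOISE}

One unit is a system on $\mC^d$, with $d\ge2$, whose \emph{native noise} has the generator
\[
\cD(\rho):=\sum_{a=1}^m\Big(L_a\rho L_a^\dagger-\frac12\{L_a^\dagger L_a,\rho\}\Big).
\]
The time unit is chosen so that $\|L_a\|\le1$, where $\|\cdot\|$ is the operator norm. We assume throughout that $\cD(\rho_*)=0$ for a density matrix $\rho_*\succ0$. Unless stated otherwise, constants depend only on $\cD$ and $\rho_*$, and the value of $C$ may change from line to line.

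The noise is \emph{unital} if $\sum_a[L_a,L_a^\dagger]=0$, and then we take $\rho_*=I/d$. In this case, any orthogonal projection $P$ satisfies
\[
\sum_a\Tr\big(PL_a(I-P)L_a^\dagger\big)=\sum_a\Tr\big((I-P)L_aPL_a^\dagger\big),
\]
so that the projection onto a common invariant subspace of the $L_a$ commutes with all of them. A unital noise is called \emph{reducible} if there is such a projection other than $0$ and $I$, and \emph{irreducible} otherwise. For an irreducible noise, Burnside's theorem provides an integer $\ell$ such that the products of at most $\ell$ of the $L_a$ span all $(d\times d)$-matrices. Depolarizing noise is irreducible, and pure dephasing is reducible.

The network consists of $n$ units. We denote by $\cL$ the family of the $mn$ copies of the $L_a$ acting on individual units, and by $\cD_n$ the corresponding generator. A \emph{controller} is a Hamiltonian together with finitely many additional jump operators. These are arbitrary matrices on $(\mC^d)^{\ox n}$, piecewise constant in time. In the terminology of \cite{VP}, they specify the energy vector, including all direct energy couplings, and the coupling to auxiliary fields. The network state evolves as
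\[
\dot\rho_t=\cG_t(\rho_t),\qquad \cG_t:=\cD_n+\mathcal{C}_t,
\]
where $\mathcal{C}_t$ is the Lindblad generator of the controller. The propagator from time $t$ to time $T$ is denoted by $\Phi_{t,T}$, and $(\cdot)^*$ is the dual of a map. Any part of the apparatus that stores quantum information is counted among the $n$ units. Without this convention, the qubit could simply be moved to a noiseless register.

Each jump operator couples the network to a vacuum field. The Hudson--Parthasarathy equation \cite{P} yields a unitary $U(t)$ and the Heisenberg variables $X(t):=U(t)^\dagger XU(t)$. Let $\bE$ be the expectation over $\rho_0$ and the vacuum, and put $\|\xi\|_\bE:=(\bE\,\xi^\dagger\xi)^{1/2}$. The vacuum conditional expectation $\bE_t$ averages over the field increments after time $t$. It is an orthogonal projection for $\|\cdot\|_\bE$, is a bimodule map over the operators adapted to time $t$, and satisfies
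\begin{equation}\label{Markov}
\bE_tX(T)=U(t)^\dagger\Phi_{t,T}^*(X)U(t),\qquad t\le T.
\end{equation}

\section{DECOHERENCE TIME AND ITS ENTROPY COST}

The stored qubit is described by self-adjoint matrices $X_1,X_2,X_3$ on the network space which multiply as the Pauli matrices $\sigma_1,\sigma_2,\sigma_3$ on the range of an orthogonal projection $\Pi$:
\begin{equation}\label{Pauli}
X_jX_k=\delta_{jk}\Pi+i\sum_l\varepsilon_{jkl}X_l .
\end{equation}
The mean-square deviation and the decoherence time of \cite{VP} for these variables are
\[
\Delta(t):=\sum_{k=1}^3\|X_k(t)-X_k(0)\|_\bE^2,\qquad
\tau(\eps):=\inf\{t\ge0:\ \Delta(t)>3\eps\,\Tr(\rho_0\Pi)\}.
\]
Let $S$ be the von Neumann entropy and $D$ the relative entropy, both in nats. The entropy production of the native noise \cite{S} is the convex function
\[
\Sigma(\rho):=-\frac{d}{dt}D\big(e^{t\cD_n}\rho\,\big\|\,\rho_*^{\ox n}\big)\Big|_{t=0+}\in[0,+\infty].
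\]
For a unital noise, it is the rate at which the noise adds entropy to the network. For a thermal noise, it is the rate at which free energy is lost, in units of the thermal energy. In both cases, the loss has to be made up by the controller or drawn from the initial state. For $T\ge1$ and $0<\eps\le1/16$, we define the \emph{entropy cost}
\begin{equation}\label{cost}
\cP(T,\eps):=\inf\frac1T\int_0^T\Sigma(\rho_t)\,dt .
\end{equation}
The infimum is over $n$, the controller, the initial state and the variables (\ref{Pauli}), subject to $\tau(\eps)\ge T$ and $\Tr(\rho_0\Pi)\ge1-\eps$. Losses inside the controller are not included in (\ref{cost}). We also use the tower function and its inverse:
\[
\tow(0):=1,\qquad \tow(h+1):=e^{\tow(h)},\qquad \log^*x:=\min\{h\in\mathbb{Z}_{\ge0}:\ \tow(h)\ge x\}.
\]

Suppose the noise is unital. Let $p_x$ be the eigenvalues of $\rho$, and $L_{yx}$ the entries of $L$ in its eigenbasis. Since $\sum_{L\in\cL}\sum_{x,y}|L_{yx}|^2(p_y-p_x)=0$ by unitality,
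\begin{equation}\label{Sig}
\Sigma(\rho)=\sum_{L\in\cL}\sum_{x,y}|L_{yx}|^2\phi(p_x,p_y),\qquad
\phi(p,q):=p\ln\frac pq-p+q\ge(\sqrt p-\sqrt q)^2 ,
\end{equation}
where $\phi(p,0)=+\infty$ for $p>0$. If $\Sigma(\rho)$ is finite, the support of $\rho$ is invariant under $\cL$. For an irreducible noise, this forces $\rho\succ0$.

In Sections~\ref{sec:comm}--\ref{sec:unital}, $\tr:=d^{-n}\Tr$ is the normalized trace and $\|Y\|_p:=(\tr|Y|^p)^{1/p}$. We put
\[
F:=(d^n\rho)^{1/2},\qquad \|Y\|_\rho:=\|YF\|_2,\qquad
\Gamma_\rho(Y):=\sum_{L\in\cL}\|[L,Y]\|_\rho^2 .
\]
For self-adjoint $Y$, the quantity $\Gamma_{\rho_0}(Y)$ is the contribution of the native noise to the initial slope of $\|Y(t)-Y(0)\|_\bE^2$. By (\ref{Sig}),
\begin{equation}\label{Dir}
\sum_{L\in\cL}\|[L,F]\|_2^2\le\Sigma(\rho).
\end{equation}

\section{NEAR COMMUTATIVITY OF SLOW VARIABLES}\label{sec:comm}

The first lemma shows that a variable which nearly commutes with single errors also nearly commutes with their products. Each additional factor costs two levels of the tower.

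\begin{lem}\label{lem:words}
Suppose the noise is unital, $\rho\succ0$, and $\Sigma(\rho)\le s$ for an integer $s\ge1$. For $\|B\|\le1$, let $\delta_r$ be the largest value of $\|[B,w]\|_\rho$ over products $w$ of at most $r$ operators from $\cL$. If $h\ge s+1$ and $\Gamma_\rho(B)\le1/\tow(h+2r)$, then $\delta_r\le1/\tow(h)$. \hfill$\square$
\end{lem}

\begin{proof}
We use a frequency cutoff of the kind standard in modular theory. Fix $L\in\cL$ and $u>1$, and put
\[
\omega_{yx}:=\ln(p_x/p_y),\qquad L'_{yx}:=L_{yx}\min(1,e^{u-\omega_{yx}}).
\]
The matrix $F^{-1}L'F$ has the entries $e^{u/2}L_{yx}e^{-|\omega_{yx}-u|/2}$. Since $e^{-|\cdot|/2}$ is the characteristic function of a Cauchy distribution, this matrix is $e^{u/2}$ times an average of the contractions $e^{-itu}\rho^{-it}L\rho^{it}$. Hence $\|ML'\|_\rho\le e^{u/2}\|M\|_\rho$ for any $M$. Also, $\phi(p_x,p_y)\ge p_x(\omega_{yx}-1)$, so that (\ref{Sig}) gives
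\[
\|L-L'\|_\rho^2\le\sum_{\omega_{yx}>u}|L_{yx}|^2p_x\le\frac{s}{u-1}.
\]
Applying these bounds to $[B,wL]=[B,w]L+w[B,L]$, we obtain
\[
\delta_{j+1}\le(e^{u/2}+1)\delta_j+2\sqrt{s/(u-1)},\qquad j\ge1 .
\]
For $x\ge\max(s,10)$, take $u:=1+16sx^2$. As $8x^3+2+\ln(2x)\le e^x$, the bound $\delta_j\le\exp(-e^x)$ implies $\delta_{j+1}\le1/x$. Thus $\delta_j\le1/\tow(h'+2)$ implies $\delta_{j+1}\le1/\tow(h')$ for any $h'\ge s+1$. It remains to iterate from $\delta_1\le\Gamma_\rho(B)^{1/2}\le1/\tow(h+2r-2)$.
\end{proof}

The number of such products grows with $n$, and a separate argument is needed to make the estimates dimension-free. Let $W_u$, with $u\in(\mathbb{Z}_d^2)^n$, be the tensor products of discrete Weyl matrices, which we call strings. They are orthonormal for $\|\cdot\|_2$, and $W_uW_v$ is $W_{u+v}$ up to a phase. The weight $|u|$ is the number of $j$ with $u_j\ne0$. The degree of $Y=\sum_uY_uW_u$ is the largest weight that occurs in it, and its influences are
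\[
\Inf_j(Y):=\sum_{u:\,u_j\ne0}|Y_u|^2,\qquad \Inf(Y):=\sum_j\Inf_j(Y)=\sum_u|u||Y_u|^2 .
\]
The hypercontractive inequality \cite[Theorem 10.21]{O} implies $\|f\|_4\le(3d)^{k/2}\|f\|_2$ for functions $f$ of degree at most $k$ on a product of uniform probability spaces with $d^2$ points each. By Fourier transformation and the Cauchy--Schwarz inequality, sequences $a,b$ supported on weights at most $k$ satisfy
\begin{equation}\label{conv}
\|a*b\|_{\ell^2}\le(3d)^k\|a\|_{\ell^2}\|b\|_{\ell^2}.
\end{equation}
In particular, by taking the moduli of the coefficients, any $G$ of degree at most $k$ satisfies
\begin{equation}\label{L4}
\|G\|_4^2=\|G^\dagger G\|_2\le(3d)^k\|G\|_2^2 .
\end{equation}

\begin{lem}\label{lem:central}
Let $1\le k\le K$ be integers. Suppose $Q$ has degree at most $k$, with $\|Q\|_2\le1$ and $\Inf_j(Q)\le\zeta$ for all $j$. If $\Inf(Y)\le k$, then
\[
\|[Q,Y]\|_1\le2\sqrt{k/K}+3K(3d)^K\sqrt\zeta .
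\]
\hfill$\square$
\end{lem}

\begin{proof}
Let $Y'$ be the part of $Y$ of degree at most $K$. Then $\|Y-Y'\|_2^2\le k/K$, which accounts for the first term. If $W_u$ and $W_v$ do not commute, then $u_j$, $v_j$ and $u_j+v_j$ are all nonzero for some $j$. Put $a^j_u:=|Q_u|\mathbf{1}_{u_j\ne0}$ and $b^j_v:=|Y'_v|\mathbf{1}_{v_j\ne0}$. The coefficient of $W_w$ in $[Q,Y']$ vanishes unless $|w|\le2K$, and its modulus is at most $2\sum_{j:\,w_j\ne0}(a^j*b^j)_w$. By the Cauchy--Schwarz inequality and (\ref{conv}),
\[
\|[Q,Y']\|_2^2\le8K\sum_j\|a^j*b^j\|_{\ell^2}^2\le8K(3d)^{2K}\zeta\,\Inf(Y)\le8K^2(3d)^{2K}\zeta .
\]
Since $\|\cdot\|_1\le\|\cdot\|_2$, this gives the second term.
\end{proof}

\begin{thm}\label{th:comm}
Suppose the noise is unital and irreducible. There is an integer $C_1\ge1$ such that, for any $n$, any integer $s\ge1$, any state $\rho$ and any matrices $A,B$ of norm at most one, the conditions
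\[
\Sigma(\rho)\le s,\qquad\Gamma_\rho(A)\le s,\qquad\Gamma_\rho(B)\le1/\tow(C_1s)
\]
imply $\|[A,B]\|_\rho\le1/4$. \hfill$\square$
\end{thm}

\begin{proof}
Put $\eta:=1/48$. Only scalars commute with all the $L_a$. Hence there is $\lambda\in(0,1]$ such that, on one unit, the quadratic form $\sum_a\|[L_a,\cdot]\|_2^2$ dominates $\lambda$ times the squared norm of the traceless part. Tensoring with the other units and summing over the units gives $\lambda\,\Inf(Y)\le\sum_{L\in\cL}\|[L,Y]\|_2^2$. From (\ref{Dir}) and $[L,AF]=[L,A]F+A[L,F]$, and the same identity for $B$, we obtain
\begin{equation}\label{inf}
\|Y\|_2\le1,\qquad\Inf(Y)\le4s/\lambda\le\eta^2k,\qquad Y\in\{F,AF,BF\},
\end{equation}
where $k:=\lceil4s/(\lambda\eta^2)\rceil$. Let $\Theta$ be the spectral projection of $F$ for the interval $[\eta,+\infty)$. We will show that
\begin{equation}\label{goal}
\|[B,Y]\Theta\|_2\le5\eta,\qquad Y\in\{F,AF\}.
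\end{equation}
This suffices. Indeed, $[B,A]F=[B,AF]-A[B,F]$ and $\|F(I-\Theta)\|_2\le\eta$, so that (\ref{goal}) implies $\|[B,A]F\|_2\le12\eta=1/4$.

Fix $Y\in\{F,AF\}$ and number the units in nonincreasing order of $\Inf_j(Y)$. Put $N_i:=\tow(k+h_0+3i)$, where the integer $h_0\ge0$ is chosen below. By (\ref{inf}), one of the $k$ blocks of units $N_i<j\le N_{i+1}$, with $0\le i<k$, has total influence at most $\eta^2$ (an empty block has zero influence). For this block, write $N:=N_i$ and $N':=N_{i+1}=\exp\exp\exp N$. Let $G$ be the part of $Y$ formed by the strings of weight at most $k$ which avoid the block. Then $\|Y-G\|_2\le2\eta$, and
\[
G=\sum_EEQ_E .
\]
Here $E$ runs over at most $d^{2N}$ strings of weight at most $k$ on the units $j\le N$. Each $Q_E$ acts on the units $j>N'$, has degree at most $k$, and satisfies $\|Q_E\|_2\le1$ and $\Inf_j(Q_E)\le k/N'$.

By irreducibility, each $E$ is a linear combination of products of at most $\ell k$ operators from $\cL$. The sum of the moduli of its coefficients is at most $c_0^k$, with a constant $c_0\ge1$. Hence $\|[B,E]\|_\rho\le c_0^k\delta_{\ell k}$. Now use the identity
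\[
[B,EQ]F=[B,E]FQ+[B,E][Q,F]+EB[Q,F]-E[Q,BF].
\]
H\"older's inequality for the first term and Lemma~\ref{lem:central} for the others, with $K:=\lceil e^{N^2}\rceil$, yield
\begin{equation}\label{L1}
\|[B,G]F\|_1\le d^{2N}\Big(c_0^k\delta_{\ell k}+8\sqrt{k/K}+12K(3d)^K\sqrt{k/N'}\Big).
\end{equation}
Since $k=O(s)$, we can choose $C_1$, given $h_0$, so that $C_1s\ge4k+h_0+2\ell k$ for all $s$. Lemma~\ref{lem:words} then gives $\delta_{\ell k}\le1/\tow(4k+h_0)\le e^{-N^2}$. As $k\le N$, the right-hand side of (\ref{L1}) is at most $\frac14\eta^4(3d)^{-N}$ whenever $N$ exceeds a threshold which depends only on $d$ and $c_0$. We choose $h_0$ so that $\tow(h_0)$ exceeds this threshold.

Finally, let $Z:=[B,G]\Theta$. Then $\|Z\|_1\le\eta^{-1}\|[B,G]F\|_1\le\frac14\eta^3(3d)^{-k}$, while $\|Z\|_4^2\le4(3d)^k$ by (\ref{L4}). H\"older's inequality gives $\|Z\|_2^3\le\|Z\|_1\|Z\|_4^2\le\eta^3$. Together with $\|Y-G\|_2\le2\eta$, this proves (\ref{goal}).
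\end{proof}

Note that only one of the two variables in Theorem~\ref{th:comm} has to be very slow. The other one may diffuse at a rate comparable to the entropy production.

\section{LOWER BOUND FOR THE ENTROPY COST}

Theorem~\ref{th:comm} cannot be applied to the stored variables themselves, because a controller may undo their rapid diffusion. We apply it instead to the predictions of their final values, which take the future action of the controller into account.

\begin{thm}\label{th:lower}
Suppose the noise is unital and irreducible. Then there is $c>0$ such that $\cP(T,\eps)\ge c\log^*(T/\eps)-1$ for all $T\ge1$ and $0<\eps\le1/16$. \hfill$\square$
\end{thm}

\begin{proof}
Consider an admissible design in (\ref{cost}) with a finite mean entropy production $\overline\Sigma$. Put $\mu:=\Tr(\rho_0\Pi)\ge15/16$ and $e_k:=\|X_k(T)-X_k\|_\bE$. By continuity of $\Delta$, we have $\sum_ke_k^2\le3\eps\mu$. Define the self-adjoint contractions
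\[
A_k(t):=\Phi_{t,T}^*(X_k),\qquad M_k(t):=\bE_tX_k(T)=U(t)^\dagger A_k(t)U(t),
\]
where (\ref{Markov}) is used. Since $\dot A_k=-\cG_t^*(A_k)$,
\[
\frac d{dt}\Tr(\rho_tA_k^2)=\Tr\Big(\rho_t\big(\cG_t^*(A_k^2)-\{A_k,\cG_t^*(A_k)\}\big)\Big)\ge\Gamma_{\rho_t}(A_k).
\]
The inequality holds because each jump operator $L$, native or not, contributes $\|[L,A_k]\|_{\rho_t}^2\ge0$, and the Hamiltonian contributes nothing. As $\bE_0$ is an orthogonal projection which fixes $X_k$, integration gives
\begin{equation}\label{budget}
\int_0^T\Gamma_{\rho_t}(A_k(t))\,dt\le\|X_k(T)\|_\bE^2-\|M_k(0)\|_\bE^2=\|X_k(T)-M_k(0)\|_\bE^2\le e_k^2 .
\end{equation}

We next check that the predictions remain noncommutative. By (\ref{Pauli}), which also holds at time $T$,
\[
M_1M_2-X_1X_2=M_1\bE_t\big(X_2(T)-X_2\big)+\bE_t\Big(X_1(T)\big(X_2-X_2(T)\big)+i\big(X_3(T)-X_3\big)\Big).
\]
Thus $\|M_1M_2-X_1X_2\|_\bE\le2e_2+e_3$. Similarly, $\|M_2M_1-X_2X_1\|_\bE\le2e_1+e_3$. Since $\|[X_1,X_2]\|_\bE=2\sqrt\mu$ and $\sum_ke_k\le3\sqrt{\eps\mu}$, every $t\in[0,T]$ satisfies
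\begin{equation}\label{noncomm}
\|[A_1(t),A_2(t)]\|_{\rho_t}=\|[M_1(t),M_2(t)]\|_\bE\ge2\sqrt\mu\,(1-3\sqrt\eps)>1/4 .
\end{equation}

Let $s:=\lfloor3\overline\Sigma\rfloor+1$. By Markov's inequality and (\ref{budget}), there is a time $t$ at which
\[
\Sigma(\rho_t)\le s,\qquad\Gamma_{\rho_t}(A_1)+\Gamma_{\rho_t}(A_2)\le9\eps/T<1 .
\]
Theorem~\ref{th:comm} is consistent with (\ref{noncomm}) only if $T/\eps<9\,\tow(C_1s)\le\tow(C_1s+2)$. Hence $\log^*(T/\eps)\le C_1(3\overline\Sigma+1)+2$, and the assertion holds with $c:=1/(3C_1)$.
\end{proof}

\section{DECOHERENCE TIME CONTROL FOR UNITAL NOISE}\label{sec:unital}

The following lemma reduces the synthesis of a controller to the choice of a state. Its controller is the continuous Petz recovery of \cite{KMK}.

\begin{lem}\label{lem:Petz}
For any $\rho\succ0$, there is a time-invariant controller under which $\rho$ is invariant and, for $\rho_0=\rho$, every self-adjoint $X$ commuting with $\rho$ satisfies
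\[
\|X(t)-X(0)\|_\bE^2\le2t\,\Gamma_\rho(X),\qquad t\ge0 .
\]
\hfill$\square$
\end{lem}

\begin{proof}
Take the jump operators $\widetilde L:=FL^\dagger F^{-1}$ for $L\in\cL$, and put $R:=\sum_L(L^\dagger L+\widetilde L^\dagger\widetilde L)$. Let the Hamiltonian $H$ be the self-adjoint solution of the Lyapunov equation $HF+FH=\frac i2[R,F]$. Then $K:=\frac12R+iH$ satisfies $KF=FK^\dagger$, and
\[
\cG(Y)=\sum_L\big(LYL^\dagger+\widetilde LY\widetilde L^\dagger\big)-KY-YK^\dagger .
\]
Substitution shows that $\cG(FYF)=F\cG^*(Y)F$. Therefore $\cG(\rho)=0$, and $\cG^*$ is self-adjoint for the inner product $\langle Y,Z\rangle:=\tr(FY^\dagger FZ)$. If $X$ commutes with $F$, then the spectral theorem gives
\[
\|X(t)-X\|_\bE^2=2\langle X,X-e^{t\cG^*}X\rangle\le-2t\langle X,\cG^*X\rangle
=t\sum_L\big(\|[L,X]\|_\rho^2+\|[\widetilde L,X]\|_\rho^2\big).
\]
The last equality follows from $\Tr(\rho\,\cG^*(X^2))=0$. Since $[\widetilde L,X]F=F[L^\dagger,X]$, the two norms in the sum are equal.
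\end{proof}

We now choose a state in which each further error is exponentially less likely than the previous one. The entropy produced at one error level is roughly its probability times the logarithm of the ratio of this probability to the next one. These contributions stay bounded even when the probabilities decay as the reciprocal of a tower.

\begin{thm}\label{th:tower}
For any unital noise, $\cP(T,\eps)\le C\log^*(T/\eps)$ for all $T\ge1$ and $0<\eps\le1/16$. This is achieved by a time-invariant controller with $n=O(\log^*(T/\eps))$ units. \hfill$\square$
\end{thm}

\begin{proof}
By \cite{CS}, there is a constant $c_1$ such that, for every integer $h\ge1$, one qubit can be encoded in $n\le c_1h$ qubits so that $2h$ arbitrary errors are correctable. Place this code in two levels of each unit. It still satisfies the Knill--Laflamme conditions \cite{KL} for errors on $2h$ units, since these conditions involve only compressions to the two levels.

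For $0\le l\le2h$, let $V_l$ be the span of the vectors $E\psi$, where $\psi$ is a codeword and $E$ acts on at most $l$ units. Let $V_{2h+1}$ be the whole space. Denote by $P_l$ and $D_l$ the projection onto $V_l$ and its dimension. By the Knill--Laflamme conditions, the rule $X_kE\psi:=E\sigma_k\psi$ on $V_{2h}$, with $X_k:=0$ on the orthogonal complement, defines variables (\ref{Pauli}) with $\Pi=P_{2h}$. They commute with every $P_l$, and
\begin{equation}\label{safe}
[L,X_k]P_{2h-1}=0,\qquad L\in\cL .
\end{equation}
Consider the state
\[
\rho:=\sum_{l=0}^{2h+1}q_l\frac{P_l}{D_l},\qquad
q_l:=\frac{z}{h\,\tow(\max(l-h,0))},
\]
where $z\le1$ is a normalizing factor. Its eigenvalue on the shell $V_l\ominus V_{l-1}$ is $p_l:=\sum_{j\ge l}q_j/D_j$. Hence
\[
p_l-p_{l+1}=\frac{q_l}{D_l},\qquad
\frac{p_l}{p_{l+1}}\le2\,\frac{q_l}{q_{l+1}}\,\frac{D_{l+1}}{D_l}.
\]
Both $L$ and $L^\dagger$ map $V_l$ into $V_{l+1}$, so that $L$ connects only equal or adjacent shells. The squared moduli of its entries between the shells $l$ and $l+1$ sum to at most $2D_l$. Since $\phi(p,q)\le(p-q)\ln(p/q)$, the formula (\ref{Sig}) yields
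\[
\Sigma(\rho)\le2mn\sum_{l=0}^{2h}q_l\ln\frac{p_l}{p_{l+1}}
\le2mn\Big(\ln2+\frac{n\ln d}{h}+\sum_{j=0}^h\frac{\ln\tow(j+1)}{h\,\tow(j)}\Big)\le Ch .
\]
Here we used $q_l\le1/h$, the telescoping of $\ln(D_{l+1}/D_l)$, and $\ln\tow(j+1)=\tow(j)$. On the other hand, (\ref{safe}) gives
\[
\Gamma_\rho(X_k)\le4mn(q_{2h}+q_{2h+1})\le C/\tow(h),\qquad\Tr(\rho\Pi)\ge1-1/\tow(h+1).
\]
By Lemma~\ref{lem:Petz}, $\rho_t=\rho$ and $\Delta(t)\le Ct/\tow(h)$. It suffices to take $h=\log^*(T/\eps)+O(1)$.
\end{proof}

Theorems~\ref{th:lower} and \ref{th:tower} establish the first line of (\ref{main}). The next theorem shows that both noncommutativity and irreducibility are needed for the divergence.

\begin{thm}\label{th:bit}
Suppose the noise is unital, and let $T\ge1$ and $0<\eps\le1/16$.
\begin{itemize}
\item[(i)] There are a network, a time-invariant controller, an invariant initial state $\rho$ with $\Sigma(\rho)\le16md$, and an observable $X_1$ with the following properties. It takes each of the values $\pm1$ with probability at least $(1-\eps)/2$, and $\|X_1(t)-X_1(0)\|_\bE^2\le\eps$ for all $t\le T$.
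\item[(ii)] If the noise is reducible, then $\cP(T,\eps)\le16md$. \hfill$\square$
\end{itemize}
\end{thm}

\begin{proof}
For orthonormal $e_1,e_2\in\mC^d$, let $Y$ be the sum over the units of $|e_1\rangle\langle e_2|+|e_2\rangle\langle e_1|$. Its spectrum consists of integers and is symmetric. Put
\[
\rho:=\frac{I+Y^2}{d^n(1+2n/d)},\qquad X_1:=\sgn Y,\qquad\Pi:=X_1^2 .
\]
Each $L\in\cL$ changes the eigenvalue of $Y$ by at most $2$. For $|x-y|\le2$, we have $\phi(1+x^2,1+y^2)\le(x^2-y^2)^2/(1+y^2)\le32$. Hence (\ref{Sig}) gives
\[
\Sigma(\rho)\le\frac{32mn}{1+2n/d}\le16md .
\]
Let $P_0$ be the spectral projection for $|Y|\le2$. By the central limit theorem, $\tr P_0\to0$ as $n\to+\infty$. Since $[L,X_1](I-P_0)=0$,
\[
\Gamma_\rho(X_1)\le4mn\,\Tr(\rho P_0)\le10md\,\tr P_0\to0,
\]
and also $\Tr(\rho\Pi)\to1$. Lemma~\ref{lem:Petz} now proves (i).

For (ii), let $P\ne0,I$ be a projection commuting with the $L_a$, and choose $e_1$ in its range and $e_2$ in its kernel. The reflection $Z:=(2P-I)^{\ox n}$ commutes with $\cL$ and anticommutes with $Y$. Thus $X_1$, $X_2:=iX_1Z$ and $X_3:=Z\Pi$ satisfy (\ref{Pauli}) and commute with $\rho$. All three satisfy $[L,X_k](I-P_0)=0$, so the same estimates apply to them.
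\end{proof}

\section{DECOHERENCE TIME CONTROL FOR NONUNITAL NOISE}

Let the noise now be nonunital. Then $\rho_*$ has orthonormal eigenvectors $e_1,e_2$ with eigenvalues $r_1>r_2>0$. In contrast to Lemma~\ref{lem:central}, the collective fluctuations of $|e_1\rangle\langle e_2|$ and of its adjoint do not commute in the limit of many units. They form an oscillator, in which we will store the qubit. From here on, $\|\cdot\|_1$ is the unnormalized trace norm.

Let $\fF:=L^2(\mathbb{R})$, with position $\q$, momentum $\p$ and number states $|l\rangle$. We use the Weyl operators $W(z):=e^{i(z_1\q+z_2\p)}$ and the characteristic functions $\chi_\rho(z):=\Tr(\rho W(z))$. The thermal state $\theta\propto\sum_l(r_2/r_1)^l|l\rangle\langle l|$ has $\chi_\theta(z)=e^{-v|z|^2/2}$, where $v:=\frac{r_1+r_2}{2(r_1-r_2)}$. The one-unit matrices
\[
R(z):=\frac{(z_1-iz_2)|e_1\rangle\langle e_2|+(z_1+iz_2)|e_2\rangle\langle e_1|}{\sqrt{2(r_1-r_2)}}
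\]
have the same first moments and ordered second moments in $\rho_*$ as $z_1\q+z_2\p$ have in $\theta$.

Define a real $(2\times2)$-matrix $A_t$ by requiring that $e^{t\cD^*}R(z)-R(A_tz)$ have zero $(1,2)$ and $(2,1)$ entries. This difference is uncorrelated with every $R(z')$ in $\rho_*$. The Kadison--Schwarz inequality and the invariance of $\rho_*$ therefore give $|A_tz|\le|z|$. Also, $A_t=I+O(t)$. The limiting dynamics will be the Gaussian channel $\Lambda_t$ specified by
\begin{equation}\label{Lam}
\chi_{\Lambda_t\rho}(z)=\chi_\rho(A_tz)\,e^{-v(|z|^2-|A_tz|^2)/2}.
\end{equation}

The sum of $|e_1\rangle\langle e_2|$ over the units is the raising operator of a collective spin. As in \cite{GK}, decompose the network space into spin-$J$ components and identify the vector of weight $J-l$ with $|l\rangle$:
\[
(\mC^d)^{\ox n}=\bigoplus_J\mC^{2J+1}\ox\fM_J\subset\fF\ox\fM,\qquad\fM:=\bigoplus_J\fM_J .
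\]
Let $\cT_n$ be the partial trace over $\fM$. The state $\rho_*^{\ox n}$ is $(r_1/r_2)^{J-l}$ times an operator commuting with the spin. Hence $\rho_*^{\ox n}=\bigoplus_J\theta_J\ox\mu_J$, where $\theta_J$ is the compression of $\theta$ to the levels $l\le2J$, and $\mu_J\succeq0$. For a fixed cutoff $K$, let $\widehat\mu_n$ be the state obtained by normalizing $\bigoplus_{2J\ge K}\mu_J$.

\begin{lem}\label{lem:CLT}
Let $\rho$ be a state on the levels $l\le K$. If $n\to+\infty$ and $t_n\to t$, then
\[
\big\|\cT_ne^{t_n\cD_n}(\rho\ox\widehat\mu_n)-\Lambda_t\rho\big\|_1\to0,\qquad\|\cT_n\rho_*^{\ox n}-\theta\|_1\to0 .
\]
Moreover, $D(\rho\ox\widehat\mu_n\|\rho_*^{\ox n})-D(\rho\|\theta)\to0$ uniformly in $\rho$. \hfill$\square$
\end{lem}

\begin{proof}
In the state $\rho_*^{\ox n}$, the level $l$ has a truncated geometric distribution given $J$. By the law of large numbers for $J-l$, it follows that $2J/n\to r_1-r_2$ in probability. Hence $\sum_{2J\ge K}\Tr\mu_J\to1$ and $\|\rho_*^{\ox n}-\theta\ox\widehat\mu_n\|_1\to0$. This proves the last two assertions.

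Let $W_n(z):=(e^{iR(z)/\sqrt n})^{\ox n}$. The raising operator maps $|l\rangle$ to $\sqrt{l(2J-l+1)}\,|l-1\rangle$, and finite combinations of number states form a core for $z_1\q+z_2\p$. Thus the spin-$J$ block of $W_n(z)$ converges strongly to $W(z)$ when $2J/n\to r_1-r_2$. Consequently,
\[
\|W_n(x)\rho_*^{\ox n}W_n(y)-W(x)\theta W(y)\ox\widehat\mu_n\|_1\to0 .
\]
The product structure and a second-order expansion give
\begin{align*}
\Tr\Big(e^{t_n\cD_n}\big(W_n(x)\rho_*^{\ox n}W_n(y)\big)W_n(z)\Big)
&=\Big(\Tr\big(\rho_*e^{iR(y)/\sqrt n}\,e^{t_n\cD^*}(e^{iR(z)/\sqrt n})\,e^{iR(x)/\sqrt n}\big)\Big)^n\\
&\to\Tr\big(W(x)\theta W(y)W(A_tz)\big)\,e^{-v(|z|^2-|A_tz|^2)/2}.
\end{align*}
Indeed, the first-order terms vanish, $\Tr(\rho_*e^{t\cD^*}(R(z)^2))=v|z|^2$, and $e^{t\cD^*}R(z)$ may be replaced by $R(A_tz)$ in the cross terms.

The operators $W(x)\theta W(y)$ span a dense subspace of the trace class, since the Weyl operators span a weak$^*$ dense algebra. Therefore the expectation of $W_n(z)$ in $\rho_n:=e^{t_n\cD_n}(\rho\ox\widehat\mu_n)$ converges to the right-hand side of (\ref{Lam}). Now $\rho_n\preceq C_K\rho_*^{\ox n}$ with $C_K$ independent of $n$. This domination allows $W_n(z)$ to be replaced by $W(z)\ox I$ in the expectation. It also shows that the states $\cT_n\rho_n$ are dominated by a fixed multiple of $\theta$, and so form a relatively compact set in trace norm. The first assertion follows.
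\end{proof}

The lemma also shows that $\Lambda_t$ is a channel and that $\Lambda_t\rho$ is continuous in $t$, first for states on finitely many levels and then, by density, for all states. We use the subsystem form \cite{PBM} of the GKP code. The operators $\sgn\cos(\sqrt\pi\,\p)$ and $\sgn\cos(\sqrt\pi\,\q)$ are anticommuting reflections. They define a factorization $\fF=\mC^2\ox\fG$ in which they act as $\sigma_1\ox I$ and $\sigma_3\ox I$, respectively.

\begin{lem}\label{lem:GKP}
There is a state $\omega$ on $\fG$ such that $I\ox\omega$ has finite energy and, for all qubit states $\varrho$ and all $t\ge0$,
\begin{equation}\label{osc}
\|\mathrm{Tr}_\fG\,\Lambda_t(\varrho\ox\omega)-\varrho\|_1\le Ct^2,\qquad
D(\varrho\ox\omega\|\theta)-D(\Lambda_t(\varrho\ox\omega)\|\theta)\le Ct .
\end{equation}
\hfill$\square$
\end{lem}

\begin{proof}
Let $f\ge0$ be a smooth $\sqrt\pi$-periodic function with $f(0)>0$, supported within $\sqrt\pi/8$ of the lattice $\sqrt\pi\,\mathbb{Z}$. The operators $f(\q)$ and $f(\p)$ commute with each other and with both reflections. Let $\psi_0$ be a smooth bump supported close to the origin. Since $f(\p)$ is a rapidly convergent series of translations by multiples of $2\sqrt\pi$, the vector $f(\q)f(\p)\psi_0$ is nonzero and is supported near $2\sqrt\pi\,\mathbb{Z}$. After normalization, it has the form $|0\rangle\ox g$.

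The product of $f$ and $\sgn\cos(\sqrt\pi\,\cdot)$ is smooth and periodic. Hence all vectors in $\mC^2\ox g$ are Schwartz functions, with position and momentum supports within $\sqrt\pi/8$ of the lattice. On these vectors, $W(z)$ commutes with both reflections if $|z|\le\sqrt\pi/8$. Let $w$ be a probability density in this disc with $\sqrt w$ smooth on the plane. Then there is a state $\omega$, independent of $\varrho$, such that
\begin{equation}\label{smooth}
\varrho\ox\omega=\int w(z)\,W(z)\big(\varrho\ox|g\rangle\langle g|\big)W(z)^\dagger\,dz .
\end{equation}
These states have Schwartz Wigner functions $\mathcal{W}$, and their position and momentum supports lie within $\sqrt\pi/4$ of the lattice. The left-hand sides in (\ref{osc}) are bounded above uniformly, so it suffices to consider small $t$.

Let $\varrho$ be an eigenstate of $\sigma_3$. Choose a smooth periodic $\varphi\ge0$ which vanishes near the position support and equals one where $\cos(\sqrt\pi x)$ has the wrong sign. By (\ref{Lam}), the probability of the wrong sign at time $t$ is at most
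\[
\int\mathcal{W}(x,p)\,\mathbb{E}\varphi(x+y)\,dx\,dp,\qquad
y:=(A_te-e)\cdot(x,p)+\sqrt{v(1-|A_te|^2)}\,\xi ,
\]
where $e:=(1,0)^{\rm T}$ and $\mathbb{E}$ is over a standard normal variable $\xi$. Expand $\varphi(x+y)$ in $y$ to the seventh order. All the polynomial terms integrate to zero. Indeed, $\int\mathcal{W}(x,p)p^jdp$ is a derivative of the position kernel on its diagonal, and so vanishes off the position support. The remainder contributes $O(t^4)$. The same bound holds for the eigenstates of $\sigma_1$. The Choi state of the induced qubit channel thus has fidelity $1-O(t^4)$ with the Bell state, which proves the first inequality in (\ref{osc}).

For the second inequality, put $\rho:=\varrho\ox\omega$. By (\ref{Lam}), the mean energy changes by $O(t)$, so it remains to show that $S(\Lambda_t\rho)-S(\rho)\le Ct$. For a sufficiently large constant $b$ and small $t$, the rule
\[
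\chi(z)\mapsto\chi(A_t^{-1}z)\exp\Big(-\tfrac12bt|z|^2+\tfrac v2\big(|A_t^{-1}z|^2-|z|^2\big)\Big)
\]
defines a Gaussian channel $\Lambda'_t$. This is because its noise matrix is $(b+O(1))t$ times the identity, while $1-\det A_t^{-1}=O(t)$. A Gaussian channel with a nonsingular matrix $M$ changes the entropy of any finite-entropy state by at least $\ln|\det M|$; see \cite{H}. Since $|\det A_t|\le1$, the channel $\Lambda'_t$ does not decrease entropy.

The composition $\Lambda'_t\Lambda_t$ is a displacement by a centred Gaussian vector $\zeta$ with covariance $btI$. Therefore $S(\Lambda'_t\Lambda_t\rho)-S(\rho)$ is the Holevo information about $\zeta$ in the displaced state. By (\ref{smooth}), that state can be prepared from the classical variable $\zeta+z$, where $z$ has the density $w$. Data processing (cf. \cite{HKV}) bounds the Holevo information by the mutual information between $\zeta$ and $\zeta+z$. By de Bruijn's identity and the monotonicity of Fisher information under convolution, the latter is at most $2bt\int|\nabla\sqrt w|^2$. This completes the proof.
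\end{proof}

\begin{thm}\label{th:nonunital}
Suppose the noise is nonunital and has a positive definite invariant state. Then there is a constant $C$ such that $\cP(T,\eps)\le C$ for all $T\ge1$ and $0<\eps\le1/16$. This is achieved by time-invariant controllers. \hfill$\square$
\end{thm}

\begin{proof}
Fix $T$. We first transfer Lemma~\ref{lem:GKP} to a finite network. Let $\fG_i$ be the span of the first $i$ vectors of an orthonormal eigenbasis of $\omega$, and let $\omega_i$ be the normalized restriction of $\omega$ to it. Project a basis of $\mC^2\ox\fG_i$ onto the levels $l\le K_i$ and orthonormalize it, starting with the vectors in the support of $I\ox\omega_i$, which have finite energy. If $K_i$ grows fast enough, this gives isometries $V_i$ such that $V_i(\sigma_k\ox I)V_i^\dagger\to\sigma_k\ox I$ strongly, and $V_i(\varrho\ox\omega_i)V_i^\dagger\to\varrho\ox\omega$ in trace norm, energy and entropy, uniformly in $\varrho$.

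With the cutoff $K=K_i$, define the stored variables, the encoder and the decoder by
\begin{gather*}
X_k:=V_i(\sigma_k\ox I)V_i^\dagger\ox I_{\{2J\ge K\}},\qquad
\cE(\varrho):=V_i(\varrho\ox\omega_i)V_i^\dagger\ox\widehat\mu_n,\\
\cK(\rho):=\frac12\Big(I\,\Tr\rho+\sum_k\sigma_k\Tr(\rho X_k)\Big).
\end{gather*}
The variables satisfy (\ref{Pauli}). The map $\cK$ is a channel: it takes a partial trace on the range of $\Pi$ and outputs $I/2$ on the orthogonal complement.

Let $n=n(i)$ grow fast enough. By Lemma~\ref{lem:CLT}, $\cT_ne^{t\cD_n}\cE(\varrho)\to\Lambda_t(\varrho\ox\omega)$ uniformly over $t\le T$ and $\varrho$, and the probability of $2J<K$ tends to zero. Hence, for any $\delta>0$ and all large $i$,
\begin{align}
\|\cK e^{t\cD_n}\cE(\varrho)-\varrho\|_1&\le Ct^2+\delta,\label{cyc1}\\
D\big(\cE(\varrho)\big\|\rho_*^{\ox n}\big)-D\big(e^{t\cD_n}\cE(\varrho)\big\|\rho_*^{\ox n}\big)&\le Ct+\delta\label{cyc2}
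\end{align}
for all $t\le T$ and $\varrho$, with $C$ from (\ref{osc}). In (\ref{cyc2}), the first relative entropy converges by Lemma~\ref{lem:CLT}. The second is bounded below by applying $\cT_n$ to both arguments and using the joint lower semicontinuity of $D$. The uniformity follows by passing to convergent subsequences of $(t,\varrho)$.

Now take $\rho_0:=\cE(I/2)$, so that $\Tr(\rho_0\Pi)=1$, and use the controller $\mathcal{C}:=\kappa(\cE\cK-\mathrm{id})$. It decodes and re-encodes the qubit at the points of a Poisson process of rate $\kappa$. These points cut an interval $[0,t]$, with $t\le T$, into pieces of lengths $s_j$. The mean number of pieces is at most $1+\kappa T$, and
\[
\mathbb{E}\sum_js_j^2=\int_0^t\!\!\int_0^te^{-\kappa|a-a'|}\,da\,da'\le2T/\kappa .
\]
Put $\Xi:=\cK e^{t\cG}\cE$. Since $X_k\rho_0=\frac12\cE(\sigma_k)$, summing (\ref{cyc1}) over the pieces yields
\[
\Delta(t)\le\sum_k\big(2-\Tr(\sigma_k\Xi(\sigma_k))\big)\le6\max_\varrho\|\Xi(\varrho)-\varrho\|_1\le\frac{12CT}{\kappa}+6\delta(1+\kappa T).
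\]
The state $\rho_t$ is the average of the states conditioned on the Poisson points. By the convexity of $\Sigma$, summing (\ref{cyc2}) over the pieces gives
\[
\int_0^T\Sigma(\rho_t)\,dt\le CT+\delta(1+\kappa T).
\]
Choose $\kappa:=8CT/\eps$ and then $\delta:=\eps/(4(1+\kappa T))$. Then $\Delta(t)\le3\eps$ for all $t\le T$, and the cost is at most $C+1$.
\end{proof}

Theorems~\ref{th:bit} and \ref{th:nonunital} establish the second line of (\ref{main}). In all three constructions, the stored qubit is initially maximally mixed, so that $\Delta$ tests every logical state and not a preferred one.

The networks and the controller rates in the upper bounds depend on $T$ and $\eps$, and the controllers are nonlocal. These bounds therefore describe the thermodynamic limit for ideal control, whereas Theorem~\ref{th:lower} applies also to every more restricted class of controllers. We have not determined the sharp constants in (\ref{main}), the dependence of the constant in Theorem~\ref{th:nonunital} on $r_1-r_2$ as the noise approaches a unital one, or the cost under a bound on the controller rate.

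\end{document}
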